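# Closing the Loop: A Complete Identification Criterion for Feedback Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The identification theory of conditional and stochastic policies assumes that the new policy leaves the causal diagram acyclic. This excludes feedback, in which a treatment responds to its own consequences. We solve the identification problem for feedback policies in smooth nonparametric models with latent confounders, given any collection of acyclic observational and experimental regimes with overlap. The equilibrium effects of all policies with given inputs are identifiable if and only if the usual c-factors are identifiable and the diagram contains no *confounded lasso*, a new obstruction. The criterion can be tested in polynomial time, and we give an explicit estimand whenever it holds. When a confounded lasso is present, all atomic experiments together fail to determine the effect. We also give a complete criterion for conditional effects.

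## 1 Introduction

Many policies react to the quantities they influence. A dose is titrated against a biomarker that the drug lowers, and a price is tied to the demand that it suppresses. The effect of such a policy is the equilibrium it produces. The available evidence, however, often comes from studies in which the loop was open.

Correa and Bareinboim (2020a) introduced σ-calculus and the algorithm σ-IDENTIFY to predict the effects of realistic policies from observations and surrogate experiments. Their policies may give a treatment new parents, provided that no cycle results. This paper asks what can be identified once that proviso is removed.

A small example shows that new obstacles arise. Let $U$ be uniform on the unit disc, and let the pair $(W,Y)$ be $U$ rotated through the angle $\theta X$, where $|\theta|<1$ is unknown. Under every $do(x)$ the pair is uniform on the disc, so no randomized trial detects any effect of $X$. Now impose the policy $X=W$. Each unit has a unique equilibrium. In polar coordinates, the equilibrium $(r,\alpha)$ comes from $U=(r,\alpha-\theta r\cos\alpha)$, so $(W,Y)$ has density $(1+\theta y)/\pi$. Hence $E[Y]=\theta/4$, and the trials do not even reveal the sign of the policy's effect.

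For acyclic targets, completeness is known for atomic interventions (Shpitser and Pearl, 2006), for arbitrary surrogate experiments (Lee et al., 2019; Kivva et al., 2022), and for policies (Shpitser and Sherman, 2018; Correa and Bareinboim, 2020b). For cyclic models, Bongers et al. (2021) develop the semantics, and Forré and Mooij (2019) give a calculus and a sound identification algorithm for atomic interventions. Atomic interventions only delete edges, so these results do not address a loop that is absent from the data. Dadgostari and Nazemi (2026) show by example that acyclic transport arguments can fail under feedback.

The closest analytic precedents are in econometrics. Hoderlein and Mammen (2007) identify the average derivative of a scalar mechanism given its output. Kasy (2022) shows that with several outputs the corresponding flow is determined only up to a divergence-free field, as in the rotation above. We know of no earlier result that determines when this ambiguity reaches the effect of a policy.

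Our contributions are the following.

1. **Symbolic characterization.** We define confounded lassos. In their absence, we express the effect of a feedback policy through ordinary c-factors (Theorem 1).
2. **Complete algorithmic solution.** We give a necessary and sufficient polynomial-time criterion for marginal effects (Theorem 2) and conditional effects (Theorem 3). It determines exactly when atomic experiments suffice to evaluate feedback (Corollary 1).

## 2 Preliminaries

Let $G$ be an acyclic causal diagram on $V$. We identify variables with their indices. The *c-components* of $S\subseteq V$ are the bidirected-connected components of the induced subgraph $G[S]$.

In a structural causal model on $G$, each variable takes values in $[0,1]$ and is given by a mechanism $f_i(pa_i,u)$. The exogenous variables are independent and may have any dimension. Two mechanisms may share one only if they are joined by a bidirected edge.

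We need to vary the inputs of different mechanisms separately, as in edge interventions (Shpitser and Tchetgen Tchetgen, 2016). Give mechanism $i$ a private *row* of coordinates $t^i=(t^i_j)_{j\in\{i\}\cup pa_i}$. We call $t^i_i$ its *output* and the other coordinates its *inputs*. For $S\subseteq V$, define the *split distribution function*
$$F_S(t)=P\big(f_i(t^i_{pa_i},U)\le t^i_i\ \text{ for all } i\in S\big).$$
Its density in the outputs is the *split density* $K_S$. The *diagonal* is the set where $t^i_j=v_j$ for all $i,j$, and $|_\Delta$ denotes restriction to it. We write $\xi_{ij}=\partial/\partial t^i_j$, with $\xi_{ij}=0$ if row $i$ has no coordinate $j$.

**Definition 1 (Regular model).** A model is *regular* if:

- **(R1)** each $f_i$ is smooth in $pa_i$, and each partial derivative is bounded uniformly in $u$;
- **(R2)** $K_V$ exists, is smooth on the closed cube, and is positive at the interior points of the diagonal.

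No monotonicity or invertibility in the noise is assumed.

The usual c-factor is $Q[S]=K_S|_\Delta$. The function $F_S$ factorizes over the c-components of $S$. Integrating out the output of row $j$ turns $K_S$ into $K_{S\setminus j}$, so $\int Q[S]\,dv_j=Q[S\setminus j]$ when $j$ has no child in $S$. Consequently each c-component $C$ of $S$ satisfies $Q[C]=\prod_{j\in C}Q[S_{\le j}]/Q[S_{<j}]$, in any topological order.

For a bidirected-connected $C\subseteq S$, alternately replace $S$ by the ancestors of $C$ in $G[S]$ and by the c-component of $S$ containing $C$, until nothing changes. Call the result $\mathrm{cl}_S(C)$. The identities above compute $Q[\mathrm{cl}_S(C)]$ from $Q[S]$. This is the procedure IDENTIFY of Tian and Pearl (2002), which succeeds when $\mathrm{cl}_S(C)=C$.

All proofs appear in the Appendix.

## 3 Moving Beyond Acyclic Policies

### Representing Feedback Policies

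**Definition 2 (Policy).** A *scope* consists of a set $X\subseteq V$ and new parent sets $pa_i^*\subseteq V\setminus\{i\}$ for $i\in X$, such that no directed cycle lies entirely in $X$. A *policy* $\sigma$ with this scope replaces each $f_i$, $i\in X$, by a known mechanism $g_i(pa_i^*,U_i^*)$ satisfying (R1), with fresh independent noise. It is *smooth* if each $g_i$ has a smooth conditional density $\pi_i$.

The resulting diagram $G_\sigma$ may have any number of overlapping cycles. Each policy variable is a c-component by itself, and for a smooth policy we put $K_i=Q[i]=\pi_i$ in the intervened model.

Deterministic policies are allowed. Any policy has a smooth approximation $\sigma^\varepsilon$ with mechanisms $(1-\varepsilon)g_i+\varepsilon\eta_i$. Here the $\eta_i$ are independent, with a smooth density compactly supported in $(0,1)$.

We say that $\sigma$ is *well posed* in a model if the modified equations have exactly one solution for almost every value of the noise. The law of that solution is $P(v;\sigma)$. Thus a unit keeps its exogenous characteristics while the loop settles.

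The data are described by a collection $\mathbb Z$ of subsets of $V$, where $\emptyset$ denotes observation. For each $Z\in\mathbb Z$ we know the law of $V$, either under all interventions $do(z)$ or under a smooth acyclic policy on $Z$ with positive densities. In both cases this amounts to knowing $Q[V\setminus Z]$.

**Definition 3 (Identifiability).** The effect $P(y\mid w;\sigma)$ is *identifiable* from $\mathbb Z$ if it coincides, wherever both are defined, in any two regular models on $G$ in which $\sigma$ is well posed and which agree on $Q[V\setminus Z]$ for all $Z\in\mathbb Z$.

### Effect of Feedback Policies

**Lemma 1.** *Let $\sigma$ be well posed in a regular model, and let $D$ be closed under taking parents in $G_\sigma$. If $\sigma$ is smooth, the equilibrium density of $D$ is*
$$p(v_D;\sigma)=\Big[\det(\xi_{ij})_{i,j\in D}\ \prod_C F_C\Big]\Big|_\Delta, \tag{1}$$
*where $C$ ranges over the c-components of $G_\sigma[D]$. For a general policy, the law of $D$ is the weak limit of the right-hand side computed with $\sigma^\varepsilon$, as $\varepsilon\to0$.*

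This is a signed Kac–Rice formula (see Azaïs and Wschebor, 2009). For mechanisms invertible in the noise it corresponds to the Jacobian formula of Mooij and Heskes (2013). If $G_\sigma$ is acyclic, the matrix is triangular and (1) reduces to $\prod_CQ[C]$. For finite-valued variables that product remains valid in every uniquely solvable cyclic model (see Ferradini et al., 2025), so the extra terms are particular to continuous variables.

Equation (1) is not yet an estimand. It differentiates the copies of a variable separately, whereas the data reveal only the diagonal. The question is which unobservable derivatives cancel when variables are integrated out.

## 4 An Estimand for Feedback Policies

Fix a scope and a set $O$ of outcomes. Let $D$ consist of $O$ and its ancestors in $G_\sigma$. From now on, *component* means c-component of $G_\sigma[D]$. Add to $G_\sigma[D]$ a sink $0$, with an edge $j\to0$ for each $j\in O$. Children and paths refer to this augmented graph unless stated otherwise. The sink belongs to no component.

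**Definition 4 (Lasso).** A *lasso at $a$* consists of a directed cycle through $a$ and a directed path from $a$ to $0$, having only $a$ in common. Its *knot* is $\{a,i,k\}$, where $i$ and $k$ are the successors of $a$ on the cycle and on the path. The lasso is *confounded* if two vertices of its knot lie in one component.

A vertex with a lasso is a *junction*, and $B$ denotes the set of junctions. Two children of $a$ are *equivalent* if no lasso at $a$ has them as its two successors, in either order. A *routing* $T$ chooses a child $T(j)$ for each $j\in D$. It is a *tree* if it has no cycle. Fix a tree $T_0$ with $T_0(j)=0$ for $j\in O$, for example by following shortest paths to $0$.

**Lemma 2.** *Equivalence of children is an equivalence relation. Whether a routing $T$ is a tree depends only on the classes of $T(b)$ for $b\in B$.*

Call a choice of classes $\kappa=(\kappa_b)_{b\in B}$ *admissible* if it comes from a tree. Let $\bar Q[C]$ be the cumulative version of $Q[C]$, obtained by integrating from $0$ to $v_b$ in each coordinate $b\in C\cap B$.

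Two kinds of derivative act on $\prod_C\bar Q[C]$. The operator $\partial_b$ is the ordinary derivative in $v_b$. The operator $\partial_b^{\kappa_b}$ differentiates in $v_b$ only those factors whose component meets $\kappa_b$.

**Theorem 1 (Feedback estimand).** *Suppose that no lasso is confounded. For every smooth policy that is well posed in a regular model,*
$$p(o;\sigma)=\int\sum_{\kappa\text{ admissible}}\ \prod_{b\in B}\Big(\mathbf 1[T_0(b)\in\kappa_b]\,\partial_b-\partial_b^{\kappa_b}\Big)\prod_C\bar Q[C]\ \,dv_{D\setminus O}. \tag{2}$$
*For any well-posed policy, the law of $O$ is the weak limit of (2) computed with $\sigma^\varepsilon$.*

Without cycles, $B$ is empty and (2) is the product formula used by σ-IDENTIFY.

### Examples

**Example 1 (Monitoring the outcome).** Let $X\to W\to Y$ and $W\leftrightarrow Y$, where $X$ is a dose, $W$ a biomarker and $Y$ a symptom. Let $O=\{Y\}$ and let the policy read $Y$. The only lasso has knot $\{Y,X,0\}$ and is not confounded. Since $Q[W,Y]=p(w,y\mid x)$, equation (2) gives
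$$p(y;\sigma)=\partial_y\int\pi(x\mid y)\,P(Y\le y\mid x)\,dx .$$

**Example 2 (Monitoring the biomarker).** In the same diagram, let the policy read $W$. The cycle $W\to X\to W$ and the path $W\to Y\to0$ form a lasso with knot $\{W,X,Y\}$. It is confounded. By Theorem 2 below, the effects of such policies are not determined even by experiments on every subset of the variables.

**Example 3 (The rotation).** In the introduction, $X\to W$, $X\to Y$ and $W\leftrightarrow Y$, and the policy reads $W$. For the outcome $Y$, the lasso at $X$ is confounded through its two successors. For the outcomes $\{X,W\}$, the variable $Y$ leaves $D$ and no lasso is confounded.

## 5 Identifying the Effect of Feedback Policies Systematically

Theorem 1 needs the c-factors to be identifiable and the lassos to be unconfounded. The main result is that both requirements are necessary.

**Definition 5 (Obstruction).** A component $C\subseteq D\setminus X$ is *obstructed* if at least one of the following holds:

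- **(H)** no $Z\in\mathbb Z$ disjoint from $C$ has $\mathrm{cl}_{V\setminus Z}(C)=C$;
- **(L)** $C$ contains two vertices of the knot of some lasso.

Condition (H) is the familiar hedge obstruction. Condition (L) does not depend on the data.

**Theorem 2 (Completeness).** *Fix $G$, $\mathbb Z$, a scope and outcomes $O=Y$. The effect $P(y;\sigma)$ is identifiable for every policy with this scope if and only if no component is obstructed. In that case Theorem 1 gives an estimand.*

*If some component is obstructed, there is a smooth policy $\sigma^*$ with positive densities whose effect is not identifiable. Moreover:*

1. *Let $\sigma$ be any policy with the scope. Let each policy variable independently follow $\sigma^*$ with probability $\lambda$, and $\sigma$ otherwise. The effect of this mixture is identifiable for at most $|X|$ values of $\lambda$.*
2. *Under (L), the two witnessing models can be chosen to agree on $Q[S]$ for every $S\subseteq V$.*

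As in the acyclic completeness theorems, the criterion concerns a scope. A special policy, such as one that ignores its inputs, may be identifiable although its scope is obstructed. By part 1, an arbitrarily small perturbation destroys any such exception.

Taking $\mathbb Z$ to contain every subset of $V$ eliminates (H), which gives the following.

**Corollary 1.** *The atomic interventional distributions determine the effects on $Y$ of all policies with a given scope if and only if no lasso is confounded. If one is confounded, adding every acyclic policy experiment does not help.*

### Conditional Effects

For $P(y\mid w;\sigma)$, with $Y$ and $W$ disjoint, take $O=Y\cup W$. Partition $D$ into *blocks*, the connected components formed by three kinds of edge of $G_\sigma[D]$:

- bidirected edges;
- directed edges leaving a vertex outside $O$;
- directed edges lying on a directed cycle.

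A block is *relevant* if it contains a member of $Y$ or a child of one. Without cycles, the union of the relevant blocks is the set $\mathbf A$ of Correa and Bareinboim (2020a, Lemma 1).

**Theorem 3.** *The effect $P(y\mid w;\sigma)$ is identifiable for every smooth policy with a given scope if and only if no relevant block contains an obstructed component.*

**Algorithm 1: LOOP-IDENTIFY**

1. Compute $D$, its components and its relevant blocks.
2. Make each vertex outside the relevant blocks a singleton component with c-factor $1$.
3. If a component in a relevant block satisfies (H) or (L), return FAIL.
4. Obtain the remaining c-factors from IDENTIFY and from the policy.
5. Return (2), normalized over $y$.

The decision takes $O(n^5+n^4|\mathbb Z|)$ time for $n$ variables. The sum in (2) may be long if written out in full.

## 6 Conclusions

Allowing a policy to close a loop adds exactly one obstruction to the acyclic theory. Without a confounded lasso, the usual c-factors determine the equilibrium effect, through a differential formula. With one, the effect is not a function of the atomic interventional distributions. The choice of what a policy monitors can therefore decide whether it can be evaluated before deployment.

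These results concern smooth models with continuous variables, unique equilibria and open-loop data. Multiple equilibria and data collected under feedback are not covered.

# Appendix

## A Proofs for Section 3

**Proof of Lemma 1.** Every solution of the equations in $D$ extends to $V$ by Brouwer's theorem. So these equations have a unique solution $v^*$ almost surely.

Write $f_i$ for the mechanisms after intervention, and $\psi,\Psi$ for the density and distribution function of $\eta_i$. For $\varepsilon\in(0,\tfrac12]^D$ and $v\in[0,1]^D$, put
$$r_i(v)=v_i-(1-\varepsilon_i)f_i(v,u),\qquad \Phi_i=\Psi(r_i/\varepsilon_i),\qquad \rho(z)=\prod_i\varepsilon_i^{-1}\psi(z_i/\varepsilon_i).$$
Let $J=\det D\Phi=\rho(r)\det Dr$. We use four facts.

(a) *$\int J\,dv=1$.* We have $\Phi_i=0$ when $v_i=0$, and $\Phi_i=1$ when $v_i=1$. The straight-line homotopy from $\Phi$ to the identity therefore preserves every face of the cube, so $\Phi$ has degree one.

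(b) *$E\int\rho(r)\,dv\le c_0$, uniformly in $\varepsilon$.* For fixed $v$, the expected product of the non-policy factors is the density at $v$ of the variables $(1-\varepsilon_i)f_i+\varepsilon_i\eta_i$, $i\in D\setminus X$. This is at most $2^{|D|}\sup K_{D\setminus X}$. The policy factors are independent of these. As $X$ contains no cycle, they integrate to at most one when their coordinates are integrated children first.

(c) *For $\tau>0$, the integral of $|J|$ over $\{|\det Dr|\ge\tau\}$ is at most a constant $N_\tau$, uniformly in $u$ and $\varepsilon$.* On this set $\|(Dr)^{-1}\|=O(1/\tau)$. By (R1) and Taylor's theorem, two of its points with the same image under $r$ are at least a constant times $\tau$ apart. So $r$ has bounded multiplicity there, and the area formula gives the bound because $\int\rho=1$.

(d) *The support of $J$ shrinks to $v^*$.* On the support, $|v_i-f_i(v,u)|\le\varepsilon_i$ for all $i$. Compactness and uniqueness give the claim.

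Let $\varphi$ be continuous, and let $\omega_\varepsilon$ be the supremum of $|\varphi-\varphi(v^*)|$ on the support of $J$. By (a), (b) and (c),
$$\Big|E\int\varphi J\,dv-E\varphi(v^*)\Big|\le N_\tau\,E\omega_\varepsilon+2\|\varphi\|_\infty c_0\tau .$$
By (d) and bounded convergence, $E\omega_\varepsilon\to0$. Since $\tau$ is arbitrary, $E[J]\,dv$ converges weakly to the law of $v^*$ as $\varepsilon\to0$.

Differentiating under the expectation gives $E[J]=[\det(\xi)\prod_CF_C^\varepsilon]|_\Delta$, where $F_C^\varepsilon$ is the split distribution function of the mechanisms $(1-\varepsilon_i)f_i+\varepsilon_i\eta_i$. If $C$ has a smooth split density, then
$$F_C^\varepsilon(t)=\int K_C(s;\text{inputs})\prod_{i\in C}\Psi\Big(\frac{t^i_i-(1-\varepsilon_i)s_i}{\varepsilon_i}\Big)\,ds .$$
Each term of the determinant differentiates each row once. An input derivative falls on $K_C$. An output derivative produces an approximate identity in $s_i$, of mass at most $2$. These derivatives therefore converge boundedly, in the open cube, to those of $F_C$.

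For a smooth policy this proves (1). For a general policy, first let the non-policy $\varepsilon_i$ tend to zero and then the others. ∎

## B Proofs for Section 4

Let $e_j$, $j\in D$, be the standard basis vectors, and put $e_0=0$. For a routing $T$, let $\theta^T$ be the matrix whose column $j$ is $e_j-e_{T(j)}$. Its principal minor on $S\subseteq D$ is
$$\det\theta^T_S=\mathbf 1[\,T\text{ has no cycle inside }S\,]. \tag{3}$$
Indeed, the columns of a cycle sum to zero, and without a cycle the matrix is unitriangular in a suitable order. The same holds if $T$ may send any vertex to $0$. This identity underlies the matrix-tree theorem (Tutte, 1948).

**Proof of Lemma 2.** Fix $a$. Call a choice of child for every vertex other than $a$ a *forest* if it has no cycle. A forest leads each vertex to either $a$ or $0$.

If a forest leads a child $i$ of $a$ to $a$ and a child $k$ to $0$, the two paths form a lasso with successors $i,k$. Conversely, given such a lasso, route its vertices other than $a$ along it, and all remaining vertices along $T_0$. This is a forest leading $i$ to $a$ and $k$ to $0$. So two children are equivalent exactly when every forest leads them to the same end. This is an equivalence relation, and it has one class if $a\notin B$.

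Removing the edge out of $a$ from a tree $T$ leaves a forest that leads $T(a)$ to $0$. Replacing $T(a)$ by an equivalent child therefore gives another tree. Changing one vertex at a time proves the lemma. ∎

**Proof of Theorem 1.** Let $F=\prod_CF_C$. We show that the integral of (1) over $v_{D\setminus O}$ equals (2). The argument applies to any smooth split densities, so the statement for general policies then follows from Lemma 1.

*Step 1: a sum over trees.* Put $\xi_{0j}=0$ and $s_j=\sum_i\xi_{ij}$. On the diagonal, $s_j$ acts as $\partial/\partial v_j$. Column $j$ of $\xi$ is
$$s_je_j-\sum_{i\text{ child of }j}\xi_{ij}(e_j-e_i).$$
Let $\tilde\xi$ be obtained by replacing $s_je_j$ with $s_j(e_j-e_{T_0(j)})$ in every column. We claim that
$$\int[\det(\xi)F]|_\Delta\,dv_{D\setminus O}=\int[\det(\tilde\xi)F]|_\Delta\,dv_{D\setminus O}. \tag{4}$$

Expand both determinants by choosing one summand in each column. Call $j$ *marked* if its $s_j$ summand is chosen. Every unmarked vertex chooses an outgoing edge.

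Suppose a chosen edge $l\to j$ enters a marked vertex $j\notin O$. The term then has the form $s_j\,q\,\xi_{jl}F$, where $q$ involves no operator from column $j$. The function $\xi_{jl}F$ vanishes on the face $t^j_j=0$, because $F$ does. It also vanishes on the face $t^j_j=1$, because there $F$ does not depend on the inputs of row $j$. The derivatives in $q$ are tangential to both faces. Hence the term integrates to zero over $v_j$.

For every other choice, the two coefficients agree. By (3), the first is $1$ exactly when the chosen edges contain no cycle. The second is $1$ exactly when this remains true after adding the $T_0$-edges of the marked vertices. A new cycle cannot consist only of added edges, since $T_0$ is a tree. It would thus contain a chosen edge entering a marked vertex $j$, and $j\notin O$ because $T_0(j)\ne0$. That is the case already treated. This proves (4).

By (3),
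$$\det\tilde\xi=\sum_{\text{trees }T}\ \prod_j\big(\mathbf 1[T(j)=T_0(j)]\,s_j-\xi_{T(j)j}\big).$$
Group the trees using Lemma 2. For $a\notin B$ the sum runs over all children of $a$ and equals $\xi_{aa}$. Therefore
$$\det\tilde\xi=\sum_{\kappa\text{ admissible}}\ \prod_{b\in B}\Big(\mathbf 1[T_0(b)\in\kappa_b]\,s_b-\sum_{i\in\kappa_b}\xi_{ib}\Big)\prod_{a\notin B}\xi_{aa}. \tag{5}$$

*Step 2: restriction to the diagonal.* Every child of a junction $b$ belongs to the knot of some lasso at $b$. Since no lasso is confounded, $b$ has no child in its own component. Also, the children of $b$ in any one component are equivalent.

The operator $\prod_{a\notin B}\xi_{aa}$ turns $F_C$ into the cumulative integral of $K_C$ in the outputs of $C\cap B$. These vertices are inputs to no row of $C$, so the restriction of this function to the diagonal is $\bar Q[C]$.

Next, $\sum_{i\in\kappa_b}\xi_{ib}$ is the sum of the operators $\sum_{i\in C}\xi_{ib}$ over the components $C$ meeting $\kappa_b$. Each of these differentiates all copies of $v_b$ in the factor of $C$, so on the diagonal it becomes $\partial/\partial v_b$ on that factor. Thus $\sum_{i\in\kappa_b}\xi_{ib}$ becomes $\partial_b^{\kappa_b}$ and $s_b$ becomes $\partial_b$. Equations (4) and (5) now give (2). ∎

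## C Proofs for Section 5

We construct a perturbation that changes the effect (Lemma 4), and then hide it from the data (Lemma 5). Perturbing around the uniform distribution follows Evans (2018), and the use of latent parities follows Shpitser and Pearl (2006).

### Realizing perturbations

A *contrast on $S$* is a finite sum of products $\prod_{i\in S}h_i(t^i)$, where each $h_i$ is smooth and integrates to zero in its output. It is *trigonometric* if every $h_i$ is a trigonometric polynomial of period one. The real and imaginary parts of a complex contrast are real contrasts.

**Lemma 3.** *Let $\delta_1,\dots,\delta_m$ be real contrasts on nonempty bidirected-connected sets $S_1,\dots,S_m$ of $G$. For all sufficiently small real $c_1,\dots,c_m$, there is a regular model on $G$ with*
$$K_V=\sum_R\ \prod_{r\in R}c_r\delta_r ,$$
*where $R$ ranges over the index sets, including $\emptyset$, whose $S_r$ are pairwise disjoint. The Lipschitz constants of its mechanisms tend to zero with the $c_r$, uniformly in $u$.*

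*Proof.* Treating the products in $\delta_r$ as separate contrasts on $S_r$ does not change the formula. So we may assume $c_r\delta_r=\prod_{i\in S_r}h_{ri}$, with each factor scaled by $|c_r|^{1/|S_r|}$.

For each $r$, put independent uniform signs on the edges of a bidirected spanning tree of $S_r$. Let $\zeta_{ri}$ be the product of these signs at $i$. Given all the signs, draw $V_i$ from the density
$$1+\sum_{r:\,i\in S_r}\zeta_{ri}\,h_{ri}(t^i),$$
by applying its quantile function to a private uniform variable. For small $c_r$ this density is at least $1/2$. The implicit function theorem gives (R1) and the Lipschitz claim, and (R2) is immediate.

The split density is the expected product of these densities. For $S\subseteq S_r$, the expectation of $\prod_{i\in S}\zeta_{ri}$ is one if no tree edge has exactly one endpoint in $S$, and zero otherwise. So it is one exactly for $S=\emptyset$ and $S=S_r$. Expanding the product gives the formula. ∎

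### A perturbation that changes the effect

Let $\Lambda_o\big((K_C)_C\big)$ be the integral of (1) over $v_{D\setminus O}$ at $v_O=o$. Here $F_C$ is the cumulative integral of $K_C$ in its outputs. The map $\Lambda_o$ is multilinear, and it is defined for arbitrary smooth complex arguments.

Put $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\beta(x)=1-\cos2\pi x$. Then $\beta$ and $\beta'$ vanish at $0$ and $1$, and $\int_0^1\beta=1$. Let $\theta$ be an integer matrix with $\theta_{ij}=0$ whenever row $i$ has no coordinate $j$. For a positive integer $N$, define *waves*
$$E_i(t^i)=\beta(t^i_i)\,\chi\Big(N\sum_j\theta_{ij}t^i_j\Big),\qquad E_S=\prod_{i\in S}E_i .$$
The function $E_C$ is the cumulative integral of the trigonometric contrast $\prod_{i\in C}\xi_{ii}E_i$.

Call $S$ *balanced* if $\sum_{i\in S}\theta_{ij}=0$ for all $j\notin O$. The phase of $E_S|_\Delta$ then depends only on $o$. So for a homogeneous polynomial $q$ of degree $d$ in the operators of the rows in $S$,
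$$\Big|\int[q(\xi)E_S]|_\Delta\,dv_{D\setminus O}\Big|=(2\pi N)^d\,|q(\theta)|\prod_{j\in S\cap O}\beta(o_j)+O(N^{d-1}). \tag{6}$$
The set $D$ is balanced for every $\theta^T$.

**Lemma 4.** *Let $C$ be obstructed and let $o$ be an interior point. There are a real contrast $\delta^*$ on $C$ and real trigonometric contrasts $\delta_{C'}$ on all other components such that*
$$\Lambda_o\big(\delta^*,(\delta_{C'})_{C'\ne C}\big)\ne0 .$$
*If (L) holds, $\delta^*$ can be chosen to vanish on the diagonal.*

*Proof.* By multilinearity it suffices to find complex contrasts and then select a real or imaginary part of each. Use waves on the components $C'\neq C$. On $C$, use $\delta^*=(\prod_{j\in C}\xi_{jj})E^*$, with $E^*$ chosen below. In each case $E^*$ is a sum of products whose factors vanish at outputs $0$ and $1$. Hence $\delta^*$ is a contrast with cumulative integral $E^*$.

If (L) fails, take $E^*=E_C$ and $\theta=\theta^{T_0}$. Apply (6) with $q=\det$, for which $q(\theta)=1$.

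Suppose (L) holds for a knot $\{a,i,k\}$. Take the forest built from its lasso in the proof of Lemma 2. Complete it to routings $T_i$ and $T_k$ by sending $a$ to $i$ and to $k$. By (3), $\det\theta^{T_i}=0$ and $\det\theta^{T_k}=1$.

Write $\det_x$ for the determinant with column $a$ replaced by the vector $x$. If $m=\sum_lx_lt^l_a$ with $\sum_lx_l=0$, then $m|_\Delta=0$. The product rule then gives, for every smooth $H$,
$$[\det(\xi)(mH)]|_\Delta=[{\det}_x(\xi)H]|_\Delta .$$

*Case 1: $i,k\in C$.* Take $m=t^k_a-t^i_a$ and $E^*=mE_C$. As $m$ involves no output, $\delta^*$ is a multiple of $m$ and vanishes on the diagonal. The polynomial in (6) is $q=\det_{e_k-e_i}$, and
$$q(\theta^{T_k})=\det\theta^{T_i}-\det\theta^{T_k}=-1 .$$

*Case 2: $a,l\in C$, where $\{l,l'\}=\{i,k\}$.* Take $m=t^l_a-t^a_a$ and $E^*=(1+m\xi_{aa})E_C$. Since $\xi_{aa}(1+m\xi_{aa})=m\xi_{aa}^2$, the contrast $\delta^*$ again vanishes on the diagonal. The polynomial in (6) is $q=\det+\,\xi_{aa}\det_{e_l-e_a}$, and
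$$q(\theta^{T_{l'}})=\det\theta^{T_{l'}}-\det\theta^{T_l}=\pm1 .$$

In every case, (6) is nonzero for large $N$. ∎

### Hiding the perturbation from the data

**Lemma 5.** *Let $C$ and $\delta^*$ be as in Lemma 4. Take any real trigonometric contrasts $\delta_{C'}$ on the non-policy components, including $C$. For all small $c,\gamma$ there are regular models $M^0,M^1$ with the following properties.*

- *Each non-policy component $C'$ has split density $1+c\delta_{C'}$, except that in $M^1$ the component $C$ has $1+c\delta_C+\gamma\delta^*$.*
- *The models agree on $Q[V\setminus Z]$ for all $Z\in\mathbb Z$. Under (L), they agree on every $Q[S]$.*
- *Their Lipschitz constants tend to zero with $(c,\gamma)$.*

*Proof.* Let $\Pi=\prod_{C'\ne C}(1+c\delta_{C'})$, the product being over non-policy components. We realize
$$K_V^0=(1+c\delta_C)\,\Pi,\qquad K_V^1=K_V^0+\gamma\,\delta^*\,\Gamma\,\Pi \tag{7}$$
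for a suitable function $\Gamma$. Lemma 3 realizes $K_V^0$.

Under (L), take $\Gamma=1$ and apply Lemma 3 again. If $C\not\subseteq S$, integrating an output in $C\setminus S$ removes the perturbation from $K_S$. If $C\subseteq S$, the perturbation vanishes on the diagonal. So all c-factors agree.

Now suppose that only (H) holds. Let $\mathbb Z_C$ consist of the $Z\in\mathbb Z$ disjoint from $C$. For each of them, $H_Z=\mathrm{cl}_{V\setminus Z}(C)$ is bidirected-connected and strictly contains $C$. Each $j\in H_Z\setminus C$ has a child $d_Z(j)\in H_Z$ in $G$. Choose a positive integer $L$ exceeding every absolute frequency in the $\delta_{C'}$, and put
$$\chi_Z=\chi\Big(L\sum_{j\in H_Z\setminus C}\big(t^j_j-t^{d_Z(j)}_j\big)\Big),\qquad \Gamma=\operatorname{Re}\prod_{Z\in\mathbb Z_C}(1-\chi_Z).$$
For $\mathcal S\subseteq\mathbb Z_C$, write $\chi_{\mathcal S}=\prod_{Z\in\mathcal S}\chi_Z$ and $H_{\mathcal S}=C\cup\bigcup_{Z\in\mathcal S}H_Z$.

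*Realization.* Let $\mathcal C$ be any family of non-policy components other than $C$, each meeting $H_{\mathcal S}$. Then
$$(-1)^{|\mathcal S|}\,\gamma\,\delta^*\operatorname{Re}(\chi_{\mathcal S})\prod_{C'\in\mathcal C}c\,\delta_{C'} \tag{8}$$
is a contrast on the bidirected-connected set $H_{\mathcal S}\cup\bigcup\mathcal C$. To see this, check the rows:

- A row in $C$ receives from $\chi_{\mathcal S}$ only a function of its inputs.
- A row in $H_{\mathcal S}\setminus C$ receives an output frequency of at least $L$, which no $\delta_{C'}$ can cancel.
- Every other row carries only its factor from some $\delta_{C'}$.

Apply Lemma 3 to all the contrasts (8), together with all the $c\delta_{C'}$. The set of each contrast (8) contains $C$, so a disjoint family includes at most one of them. That set is disjoint from exactly those non-policy components that miss $H_{\mathcal S}$. Summing over $\mathcal C$ and $\mathcal S$ therefore gives $K_V^1$.

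*The data agree.* If $Z$ meets $C$, integrate an output in $Z\cap C$. This annihilates the perturbation, because $\Gamma$ and $\Pi$ do not involve that output. If $Z\in\mathbb Z_C$, the factor $1-\chi_Z$ involves only rows outside $Z$. It passes through the integration over the outputs of $Z$, and it vanishes on the diagonal.

*The components have the stated densities.* Let $\mathcal S\ne\emptyset$. The set $H_{\mathcal S}$ is bidirected-connected and strictly contains the c-component $C$ of $D\setminus X$. So it has a vertex outside $D\setminus X$. Integrating the output of that vertex annihilates $\delta^*\chi_{\mathcal S}\Pi$. Only $\mathcal S=\emptyset$ survives, and $K^1_{D\setminus X}=(1+c\delta_C+\gamma\delta^*)\Pi$. ∎

### Proof of Theorem 2

If no component is obstructed, IDENTIFY supplies every non-policy c-factor, and Theorem 1 determines the effect.

Let $C$ be obstructed, choosing one that satisfies (L) if there is one. Take the contrasts of Lemma 4, and put $\delta_C=0$. Evaluate $\Lambda_o$ with $\delta^*$ on $C$, with $1+c\delta_{C'}$ on the other non-policy components, and with $1+c'\delta_{C'}$ on the policy components. The result is a polynomial $R(c,c')$ whose top coefficient is nonzero, by Lemma 4.

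Fix $c'$ so small that the policy densities $1+c'\delta_{C'}$ are positive, and such that $R(\cdot,c')\not\equiv0$. These densities define $\sigma^*$ through their quantile functions. Policy variables outside $D$ are made uniform.

Let $\sigma$ be any policy with the scope. Consider the finitely many hybrids that use $\sigma$ on some policy variables and $\sigma^*$ on the others. Since $X$ contains no cycle, each hybrid expresses $v_X$ as a Lipschitz function of $v_{V\setminus X}$, uniformly in the noise. For small $c,\gamma$, the remaining equations in the models of Lemma 5 are then a contraction. So all hybrids and their mixtures are well posed in both models.

Choose such $c,\gamma$ with $\gamma R(c,c')\ne0$. Under $\sigma^*$, the two continuous densities of $Y$ differ at $o$ by $\gamma R(c,c')$, although the data agree. So the effect of $\sigma^*$ is not identifiable.

Choose an event for $Y$ whose probabilities under $\sigma^*$ differ. Under the mixture, the difference is a polynomial in $\lambda$ of degree at most $|X|$, and it is nonzero at $\lambda=1$. This proves part 1. Part 2 is contained in Lemma 5. ∎

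Corollary 1 follows. For the first claim, $Z=V\setminus C$ excludes (H). For the second, Lemma 1 shows that the c-factors determine the law under every acyclic policy.

### Proof of Theorem 3

Every directed cycle and every component lies within a block. A vertex outside $O$ occurs only in the rows of its own block. So the determinant and the integral both factorize:
$$p(o;\sigma)=\prod_{\text{blocks }A}p_A(o),\qquad p_A(o)=\int[\det(\xi_A)F_A]|_\Delta\,dv_{A\setminus O}. \tag{9}$$

*Sufficiency.* If $A$ is not relevant, $p_A$ does not depend on $y$ and cancels from the conditional density. Replace the rows of all such blocks by independent uniform variables, treated as singleton components. Their factors in (9) become $1$, and no confounded lasso remains. The proof of Theorem 1 now expresses the product of the relevant $p_A$ through identifiable c-factors. Normalizing gives the output of Algorithm 1.

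*Necessity.* Let a relevant block $A$ contain an obstructed component $C$. Fix interior points $o=(y,w)$ and $o'=(y',w)$, with $y_j\ne y'_j$ for all $j\in Y$.

For each component $C'$, choose a finite-dimensional real space of trigonometric contrasts, with coordinates $z_{C'}$. Take the spaces large enough to contain the $\delta_{C'}$ of Lemma 4, and the real and imaginary parts of the finitely many wave contrasts used below. Give $C'$ the split density $1$ plus the contrast with coordinates $z_{C'}$.

Each factor in (9) is then a polynomial in the coordinate groups of its own block. It has constant term $1$ and degree at most one in each group. Its *top part* is the part of degree one in every one of those groups.

**Claim 1.** *The polynomial $p_A(o)$ involves every group of $A$, and $p_A(o)\ne p_A(o')$.*

Since $A$ is relevant, some row $i\in A$ has a coordinate $t^i_j$ with $j\in Y$. Use the waves of $\theta^{T_0}$, for which $A$ is balanced, and multiply $E_i$ by $\beta(t^i_j-y'_j)$. This factor vanishes to second order at $y_j'$, and the determinant differentiates row $i$ only once. So the top part of $p_A(o')$ vanishes at these contrasts. At $o$, the factor multiplies the leading term of (6) by $\beta(y_j-y_j')>0$. So the top part of $p_A(o)$ is nonzero for large $N$.

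**Claim 2.** *The polynomial $p_A(o)$ is irreducible.*

Degrees in each group add under multiplication. So a nontrivial factorization would split the components of $A$ into two parts $A_1,A_2$, with each factor involving one part. Put
$$I_S=\int[\det(\xi_S)E_S]|_\Delta\,dv_{D\setminus O}.$$
Normalize the constant terms of both factors to $1$. Each factor is then obtained from $p_A(o)$ by setting the other part's coordinates to zero. Comparing top parts gives $I_A=I_{A_1}I_{A_2}$. For each split we exhibit waves that violate this identity.

First suppose that an edge $j\to i$ with $j\notin O$ joins the parts, say with $j\in A_1$ and $i\in A_2$. Let each column $l$ of $\theta$ be the sum of $e_l-e_k$ over the children $k$ of $l$. Then $A$ is balanced. By multilinearity and (3), $\det\theta_A$ is a sum of zeros and ones, and the term from $T_0$ is one. So $I_A$ has exact order $N^{|A|}$. In $E_{A_2}|_\Delta$, the phase has a nonzero coefficient on the integrated variable $v_j$. The Riemann–Lebesgue lemma gives $I_{A_2}=o(N^{|A_2|})$, while $I_{A_1}=O(N^{|A_1|})$. The identity fails for large $N$.

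Otherwise, since $A$ is a block, some directed cycle meets both parts. Let $T$ follow this cycle, and follow $T_0$ elsewhere. It has no other cycle. For $\theta=\theta^T$, the sets $A$, $A_1$ and $A_2$ are all balanced. By (3), $\det\theta_A=0$ and $\det\theta_{A_1}=\det\theta_{A_2}=1$. By (6), $I_{A_1}I_{A_2}$ has exact order $N^{|A|}$, while $I_A=O(N^{|A|-1})$. This proves Claim 2.

Now let $R(o)$ be $\Lambda_o$ with the split density of $C$ replaced by $\delta^*$, and define $R(o')$ likewise. By Lemma 4, $R(o)$ is a nonzero polynomial. It does not involve $z_C$.

Suppose the conditional effect is identifiable for every smooth policy. Given any $z$, apply Lemma 5 to its non-policy contrasts, and use the policy with coordinates $cz$. For small $c$ and small $\gamma\ne0$, both systems are contractions with positive continuous densities of $O$, namely $p$ and $p+\gamma R$. Equality of their conditional densities yields, at the point $cz$,
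$$R(o)\,p(o')=R(o')\,p(o). \tag{10}$$
This holds on a segment of every line through the origin, so it is a polynomial identity.

The irreducible polynomial $p_A(o)$ divides the right side of (10). It involves $z_C$, so it divides neither $R(o)$ nor any $p_{A'}(o')$ with $A'\ne A$. Hence it divides $p_A(o')$. Comparing degrees in each group, and then constant terms, gives $p_A(o)=p_A(o')$. This contradicts Claim 1. ∎

### Complexity Analysis

Ancestors, components and blocks take $O(n^2)$ time. Each closure takes $O(n^3)$, so testing (H) takes $O(n^4|\mathbb Z|)$.

A vertex $a$ and two children $i,k$ form the knot of a lasso at $a$, in some order, exactly when there are two vertex-disjoint directed paths from the set $\{i,k\}$ to the set $\{a,0\}$. Condition (L) is symmetric in $i$ and $k$, so the pairing of endpoints does not matter. The test is therefore a unit-capacity flow problem, solved by two augmentations in $O(n^2)$ time. There are $O(n^3)$ triples, so testing (L) takes $O(n^5)$.
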